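\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\m}{\mathbf m}
\newcommand{\e}{\mathbf e}
\renewcommand{\v}{\mathbf v}
\newcommand{\F}{\mathbf F}
\newcommand{\M}{\mathbf M}
\newcommand{\T}{\mathbf T}
\newcommand{\V}{\mathbf V}
\newcommand{\X}{\mathbf X}
\newcommand{\BR}{\mathrm{BR}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{assmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{Evolutionary dynamics in heterogeneous populations:\\ a short proof of Zusai's existence theorem}
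\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zusai (2019) gives conditions under which an evolutionary dynamic with finitely many strategies and an arbitrary type distribution is Lipschitz continuous and has a unique solution trajectory. Payoffs must be Lipschitz in the state and switching rates must be bounded. The revision protocol must be Lipschitz, or else an exact optimization protocol with Lipschitz conditional rates; in that case the mass of types whose best response changes must be at most proportional to the change in the state. We give a short, self-contained proof under the same conditions. One identity expresses the switching rates of both classes as the minimum of two Lipschitz terms, so a single estimate covers both. The trajectory then comes from one contraction on paths of strategy distributions, with no extension of the domain and no separate proof of invariance.
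\end{abstract}

\section{Introduction}

An evolutionary dynamic describes how a large population adjusts when its members occasionally reconsider their strategies. If agents differ in persistent types, the state has to record the behavior of every type. With a continuum of types, the dynamic is a differential equation in an infinite-dimensional space, and the first question is whether it has exactly one solution. The question is most delicate when agents optimize exactly, because their switching rates jump whenever their best responses change.

\citet{ES} answer it for the standard best response dynamic, when payoffs depend on aggregate behavior and the type distribution is suitably regular. \citet{MR} treat regularized best responses. The general result is due to \citet[Theorem 1 and Corollary 1]{Z19}. It covers both Lipschitz protocols and exact optimization protocols, given Lipschitz payoffs, bounded switching rates and, for exact optimization, a bound on the mass of types that change their best responses.

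Zusai's proof follows the plan used for continuous strategy spaces by \citet{OR} and \citet{Cheung}. The dynamic is first extended to all signed measures, by Lebesgue decomposition and rounding of densities. Lipschitz continuity is then argued separately for the two classes of protocols, with the calculation placed in a supplementary note. Finally, the Picard--Lindel\"of theorem is applied to the extension. As this yields a path of signed measures, one must also check that the path consists of strategy distributions.\footnote{Our comparisons refer to the proof as laid out in Appendix B.1 of \citet{Z19}. We have not been able to examine the supplementary note, or the proof in the revised version \citep{Z21}. Nothing below depends on them.}

In this paper, we prove the same result from two observations. First, in both classes the rate of switching from strategy $s$ to $s'$ is
\[
\min\{Q_{ss'},\ \bar\rho\, b_{s'}\}.
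\]
Here $Q_{ss'}$ is Lipschitz in payoffs, $\bar\rho$ bounds the rates, and $b_{s'}\in\{0,1\}$ indicates whether the protocol permits a move to $s'$. The assumptions make both terms Lipschitz maps from states to $L^1$, and taking a minimum preserves this property. Lipschitz continuity of the dynamic follows at once (Theorem \ref{thm:lip}). Second, bounded rates let us write the dynamic as $\dot\x=\lambda(\T[\x]-\x)$, where $\T$ maps strategy distributions to strategy distributions. A solution is then a weighted average of its initial state and past values of $\T$, so it can be constructed inside the state space (Corollary \ref{cor:exist}).

The second observation is classical. It combines uniformization of Markov chains \citep{Jensen} with the treatment of differential equations on closed convex sets in \citet[Section I.3]{Brezis}. \citet{AFMS} apply Brezis's theorem to replicator dynamics, and \citet{MS} apply it to label switching with locally Lipschitz rates. We prove what we need directly, with the weighted metric of \citet{Bielecki}. The $L^1$ setting, and the idea that a regular type distribution smooths out jumps in best responses, come from \citet{ES} and \citet{Z19}. Our contribution is the formula above and the short proof built on it.

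Section \ref{sec:model} sets up the model and Section \ref{sec:exist} states the results. Section \ref{sec:ext} covers observational dynamics and heterogeneous protocols, and Section \ref{sec:concl} concludes. The appendices contain all the proofs in full.

\section{The base model}\label{sec:model}

\subsection{Heterogeneous population games}

The strategy set is $\cS=\{1,\dots,S\}$. On $\R^S$ we use the norm $|\z|=\sum_s|z_s|$; the unit vectors are $\e_s$ and the probability simplex is $\Delta$. Types $\theta$ form a probability space $(\Theta,\mathcal B,\P)$, with expectation $\E$. We write $L^1$ for the Banach space of integrable functions $\x:\Theta\to\R^S$, with norm $\|\x\|=\E|\x|$.

Let $\cM$ be the space of $S$-tuples $\M=(M_s)_{s\in\cS}$ of finite signed measures on $\Theta$, with the variational norm
\[
\|\M\|=\sup\Big\{\Big|\sum_{s}\int g_s\,dM_s\Big| \ :\ g_s:\Theta\to[-1,1]\text{ measurable}\Big\}.
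\]
For measures that have a density with respect to $\P$, this is the $L^1$ norm of the density (Lemma \ref{lem:norm} in Appendix \ref{app:norm}). We therefore identify such measures with their densities, and set
\[
\cX=\{\x\in L^1:\x(\theta)\in\Delta\text{ a.e.}\}\quad\subset\quad
\bar\cM=\{\x\in L^1:\x(\theta)\in[-3,3]^S\text{ a.e.}\}.
\]
The elements of $\cX$ are the \textbf{strategy distributions}: $x_s(\theta)$ is the share of type $\theta$ that plays $s$. The set $\cX$ is closed and convex in $L^1$. The larger set $\bar\cM$ is the one on which Zusai imposes the assumptions.

A \textbf{game} assigns to each $\x\in\bar\cM$ a measurable payoff profile $\F[\x]:\Theta\to\R^S$.\footnote{\citet{Z19} also takes $\Theta$ to be a complete separable metric space and $\F[\x]$ to be continuous. We need neither condition.} The types for which $s$ is a best response to $\x$ form the set
\[
\Theta_s[\x]=\{\theta: F_s[\x](\theta)\ge F_{s'}[\x](\theta)\text{ for all }s'\in\cS\}.
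\]

\subsection{Evolutionary dynamics}

A \textbf{revision protocol} consists of functions $\rho_{ss'}:\R^S\to\R_+$. An agent who plays $s$ and faces payoff vector $\pi$ moves to $s'$ at rate $\rho_{ss'}(\pi)$.

\begin{dfn}[The two classes of protocols]
Let $Q_{ss'}:\R^S\to\R_+$, for $s,s'\in\cS$, be Lipschitz with constant $L_Q$. The protocol is \textbf{L-continuous} if $\rho_{ss'}=Q_{ss'}$ for all $s,s'$. It is an \textbf{exact optimization protocol} if, for all $s,s'$,
\begin{equation}\label{eq:exact}
\rho_{ss'}(\pi)=
\begin{cases}
Q_{ss'}(\pi)&\text{if $s'$ is the only maximizer of }a\mapsto\pi_a,\\
0&\text{if $s'$ is not a maximizer.}
\end{cases}
\end{equation}
The rate toward a tied maximizer is left unspecified.
\end{dfn}

Write $r_{ss'}[\x](\theta)=\rho_{ss'}(\F[\x](\theta))$. Mass flows from $s$ to $s'$ at rate $x_sr_{ss'}[\x]$, so the \textbf{heterogeneous dynamic} is
\begin{equation}\label{eq:dyn}
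\dot\x=\v[\x]:=\sum_{s,s'\in\cS}x_s\,r_{ss'}[\x]\,(\e_{s'}-\e_s).
\end{equation}
We omit the argument $\theta$ in such formulas. A \textbf{solution trajectory} is a path on $\R_+$ that is differentiable in norm and satisfies the equation at every time.

Zusai's Lipschitz theorem concerns the following extension of $\v$ to $\cM$. Fix any rounding function $\mu:\R^S\to[-3,3]^S$ that is Lipschitz with constant $L_\mu$ and is the identity on $\Delta$. By the Lebesgue--Radon--Nikodym theorem \citep[Theorem 6.10]{Rudin}, each $\M\in\cM$ is uniquely the sum of a measure with density $\m\in L^1$ and a measure carried by a $\P$-null set. Define
\begin{equation}\label{eq:ext}
\V^\F[\M]=\v[\mu\circ\m].
\end{equation}
This agrees with $\v$ on $\cX$.\footnote{The corresponding display in \citet[Appendix B.1]{Z19} writes the argument of $\F$ as the mean of $\mu\circ\m$, as one would in an aggregate game. Since $\F$ acts on measures, we read it as the measure with density $\mu\circ\m$.}

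\section{Existence of a unique solution trajectory}\label{sec:exist}

The following are the three assumptions of \citet{Z19}. Each is imposed for all $\x,\y\in\bar\cM$.

\begin{assmp}[Lipschitz payoffs]\label{as:F}
$|\F[\x](\theta)-\F[\y](\theta)|\le L_\F(\theta)\|\x-\y\|$ for almost all $\theta$, where $\bar L_\F:=\E L_\F<\infty$.
\end{assmp}

\begin{assmp}[Bounded rates]\label{as:bdd}
There is a constant $\bar\rho>0$ such that $r_{ss'}[\x]\le\bar\rho$ a.e.\ for all $s,s'$.
\end{assmp}

\begin{assmp}[Gradual change in best responses]\label{as:BR}
For an exact optimization protocol, there is a constant $L_\BR$ such that
\[
\P(\Theta_s[\x]\cap\Theta_{s'}[\y])\le L_\BR\|\x-\y\|\qquad\text{whenever }s\ne s'.
\]
For an L-continuous protocol nothing is assumed, and we put $L_\BR=0$.
\end{assmp}

\begin{thm}[Lipschitz continuity]\label{thm:lip}
Let the protocol be L-continuous or an exact optimization protocol, and let Assumptions \ref{as:F}--\ref{as:BR} hold. Then $\v$ is Lipschitz on $\bar\cM$ with constant
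\[
L=2S\bar\rho+6S^2\big(L_Q\bar L_\F+2S\bar\rho L_\BR\big),
\]
and $\V^\F$ is Lipschitz on $\cM$, in the variational norm, with constant $L_\mu L$.
\end{thm}

\begin{cor}[Unique solution trajectory]\label{cor:exist}
Under the hypotheses of Theorem \ref{thm:lip}, the dynamic $\dot\X=\V^\F[\X]$ has exactly one solution trajectory in $\cX$ from each initial state in $\cX$. For this conclusion, Assumptions \ref{as:F}--\ref{as:BR} need only hold for $\x,\y\in\cX$.
\end{cor}

Both proofs are in Appendix \ref{app:exist}. The next two remarks explain where they save work.

\begin{rmk}
An exact optimization protocol is discontinuous as a function of payoffs alone. Once the best response indicator $b_{s'}$ is counted as a second argument, it becomes the Lipschitz function $\min\{Q_{ss'},\bar\rho\,b_{s'}\}$. Assumption \ref{as:BR} then does for the second argument what Assumption \ref{as:F} does for the first, and an L-continuous protocol is the case $b_{s'}\equiv1$. Thus the estimate of the dynamic never has to distinguish between protocols, or between types that keep and types that change their best responses.
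\end{rmk}

\begin{rmk}
The usual Picard iteration can leave $\cX$, which is why the earlier proof needs the extension \eqref{eq:ext}. Our iteration only forms averages of strategy distributions. The extension appears in this paper solely because Theorem \ref{thm:lip} makes a claim about it, and that claim costs one line.
\end{rmk}

\section{Extensions}\label{sec:ext}

\citet[Section 5]{Z19} also lets rates depend on observed behavior and lets protocols vary across types. We treat the two extensions together.

Split $\Theta$ into measurable sets $\Theta_C$ and $\Theta_E$. Give each type $\theta$ real functions $Q^\theta_{ss'}(\pi,\z,\x)$ on $\R^S\times[-3,3]^S\times\bar\cM$. The argument $\z$ is the behavior of the agent's own type, and $\x$ is the whole state. For $\theta\in\Theta_C$ let $\rho^\theta_{ss'}=Q^\theta_{ss'}$, and for $\theta\in\Theta_E$ let $\rho^\theta_{ss'}$ be obtained from $Q^\theta_{ss'}$ by \eqref{eq:exact}. The rates in \eqref{eq:dyn} are now
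\[
r_{ss'}[\x](\theta)=\rho^\theta_{ss'}\big(\F[\x](\theta),\x(\theta),\x\big).
\]
We require the following for all $s,s'$.
\begin{enumerate}
\item[(a)] For each $\x$, the map $\theta\mapsto Q^\theta_{ss'}(\F[\x](\theta),\x(\theta),\x)$ is measurable.
\item[(b)] With one constant $L_Q$ for almost all types,
\[
|Q^\theta_{ss'}(\pi,\z,\x)-Q^\theta_{ss'}(\pi',\z',\x')|\le L_Q\big(|\pi-\pi'|+|\z-\z'|+\|\x-\x'\|\big).
\]
\item[(c)] $Q^\theta_{ss'}(\pi,\z,\x)\ge0$ whenever $\theta\in\Theta_E$ or $(\z,\x)\in\Delta\times\cX$.
\end{enumerate}
Condition (b) allows Lipschitz dependence on aggregate behavior $\E\x$, since $|\E\x-\E\x'|\le\|\x-\x'\|$. Condition (c) allows a formula for imitation to turn negative at signed densities.

\begin{thm}[Observational and type-dependent protocols]\label{thm:ext}
Suppose that (a)--(c) and Assumptions \ref{as:F} and \ref{as:bdd} hold, and that the inequality of Assumption \ref{as:BR} holds if $\P(\Theta_E)>0$. Then $\V^\F$ is Lipschitz on $\cM$, and there is exactly one solution trajectory in $\cX$ from each initial state in $\cX$.
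\end{thm}

\section{Concluding remarks}\label{sec:concl}

Lipschitz continuity rests on two properties of the switching rates: they are bounded, and they are Lipschitz as maps into $L^1$. The existence of a trajectory in $\cX$ needs only their nonnegativity in addition. In particular, Assumption \ref{as:F} is used only through its mean, $\E|\F[\x]-\F[\y]|\le\bar L_\F\|\x-\y\|$, and can be replaced by that inequality. The strategy set is finite throughout. We have not revisited Zusai's results on the existence and stability of equilibria.

\appendix

\section{Appendix to Section \ref{sec:model}}\label{app:norm}

We include the following standard fact for completeness.

\begin{lem}\label{lem:norm}
If the absolutely continuous part of $\M\in\cM$ has density $\m$, then $\|\m\|\le\|\M\|$. Equality holds if $\M$ is absolutely continuous.
\end{lem}

\begin{proof}
Take $g_s=0$ on a null set that carries the singular part of $\M$, and $g_s=\operatorname{sign}m_s$ elsewhere. Then $\sum_s\int g_s\,dM_s=\|\m\|$. If there is no singular part, every admissible $g$ satisfies $|\sum_s\int g_s\,dM_s|=|\E\sum_s g_sm_s|\le\|\m\|$.
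\end{proof}

\section{Appendix to Section \ref{sec:exist}}\label{app:exist}

\subsection{Proof of Theorem \ref{thm:lip}}

Let $b_s[\x]$ be the indicator of $\Theta_s[\x]$ for an exact optimization protocol, and let $b_s[\x]\equiv1$ for an L-continuous one. For every $\x\in\bar\cM$,
\begin{equation}\label{eq:min}
r_{ss'}[\x]=\min\big\{Q_{ss'}(\F[\x]),\ \bar\rho\,b_{s'}[\x]\big\}\qquad\text{a.e.}
\end{equation}
Indeed, under exact optimization, ties form a null set by Assumption \ref{as:BR} with $\y=\x$. Hence, a.e., where $b_{s'}[\x]=1$ the rate equals $Q_{ss'}(\F[\x])$ and is at most $\bar\rho$. Where $b_{s'}[\x]=0$, both sides vanish. In particular the rates are measurable up to null sets, and $\v[\x]\in L^1$.

Let $\x,\y\in\bar\cM$. If $b_s[\x]$ and $b_s[\y]$ differ at $\theta$, then $s$ is a best response to one of the two states and some $s'\ne s$ is a best response to the other. So $\theta$ lies in one of $2(S-1)$ sets of the form in Assumption \ref{as:BR}, and
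\begin{equation}\label{eq:b}
\E\big|b_s[\x]-b_s[\y]\big|\le2SL_\BR\|\x-\y\|.
\end{equation}
Since $|\min\{p,q\}-\min\{p',q'\}|\le|p-p'|+|q-q'|$, it follows from \eqref{eq:min}, \eqref{eq:b} and Assumption \ref{as:F} that
\begin{equation}\label{eq:r}
\E\big|r_{ss'}[\x]-r_{ss'}[\y]\big|\le K\|\x-\y\|,\qquad K:=L_Q\bar L_\F+2S\bar\rho L_\BR.
\end{equation}
Now use $|\e_{s'}-\e_s|\le2$, $|r_{ss'}[\x]|\le\bar\rho$ and $|y_s|\le3$ in \eqref{eq:dyn}:
\begin{equation}\label{eq:v}
\|\v[\x]-\v[\y]\|\le2\sum_{s,s'}\E\Big(\bar\rho\,|x_s-y_s|+3\,\big|r_{ss'}[\x]-r_{ss'}[\y]\big|\Big)
\le(2S\bar\rho+6S^2K)\|\x-\y\|.
\end{equation}
This is the first claim. For the second, let the absolutely continuous parts of $\M,\M'\in\cM$ have densities $\m,\m'$. By \eqref{eq:v} and Lemma \ref{lem:norm} applied to $\M-\M'$,
\[
\|\V^\F[\M]-\V^\F[\M']\|\le L\|\mu\circ\m-\mu\circ\m'\|\le L_\mu L\|\m-\m'\|\le L_\mu L\|\M-\M'\|.\tag*{\qed}
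\]

\subsection{Proof of Corollary \ref{cor:exist}}

On $\cX$ we have $\V^\F=\v$. Moreover, \eqref{eq:v} holds on $\cX$ as soon as the assumptions do, because its proof involves only the two states being compared. Put
\[
\lambda=S\bar\rho,\qquad \T[\x]=\x+\lambda^{-1}\v[\x]\quad(\x\in\cX).
\]
The coordinates of $\T[\x]$ sum to one. They are nonnegative, since $v_s[\x]\ge-x_s\sum_{s'}r_{ss'}[\x]\ge-\lambda x_s$. So $\T$ maps $\cX$ into $\cX$, and it is Lipschitz with constant $\kappa=1+L/\lambda$.

Fix an initial state $\z\in\cX$. The dynamic can be written as $\frac{d}{dt}(e^{\lambda t}\x_t)=\lambda e^{\lambda t}\T[\x_t]$. By the fundamental theorem of calculus, a continuous path $\x:\R_+\to\cX$ is therefore a solution from $\z$ if and only if it is a fixed point of
\[
(\Phi\x)_t=e^{-\lambda t}\z+\int_0^t\lambda e^{-\lambda(t-u)}\,\T[\x_u]\,du.
\]
The integral is the Riemann integral of a continuous $L^1$-valued function. The weights in this formula are nonnegative with total mass one, and $\cX$ is closed and convex. Hence $\Phi\x$ is again a continuous path in $\cX$.

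On the set of continuous paths in $\cX$, define
\[
d(\x,\y)=\sup_{t\ge0}e^{-\kappa\lambda t}\|\x_t-\y_t\|.
\]
This metric is finite because $\cX$ is bounded. It is complete because $\cX$ is closed in $L^1$ and a $d$-Cauchy sequence converges uniformly on bounded intervals. For every $t\ge0$,
\[
\|(\Phi\x)_t-(\Phi\y)_t\|\le\kappa\,d(\x,\y)\int_0^t\lambda e^{-\lambda(t-u)}e^{\kappa\lambda u}\,du
\le\frac{\kappa}{\kappa+1}\,e^{\kappa\lambda t}\,d(\x,\y).
\]
Thus $\Phi$ is a contraction of a nonempty complete metric space. By Banach's fixed point theorem, it has exactly one fixed point.\qed

\section{Appendix to Section \ref{sec:ext}}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
Compare $(\pi,\z,\x)$ with $(\pi,\e_1,\e_1)$, where the last entry is the constant function. Conditions (b) and (c) give $Q^\theta_{ss'}\ge-2(3S+1)L_Q$. After enlarging $\bar\rho$, we thus have $|r_{ss'}[\x]|\le\bar\rho$ a.e.\ for all $\x\in\bar\cM$.

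Let $b_s[\x]$ be the indicator of $\Theta_C\cup\Theta_s[\x]$, and put $L_\BR=0$ if $\P(\Theta_E)=0$. Then \eqref{eq:min} holds with $Q^\theta_{ss'}(\F[\x](\theta),\x(\theta),\x)$ as its first term, because $b_{s'}[\x]$ vanishes only on $\Theta_E$, where that term is nonnegative. The bound \eqref{eq:b} is unchanged. By (b), we obtain \eqref{eq:r} with $L_Q(\bar L_\F+2)$ in place of $L_Q\bar L_\F$.

The rest of Appendix \ref{app:exist} uses only \eqref{eq:r}, the bound $|r_{ss'}|\le\bar\rho$, and nonnegativity of the rates on $\cX$. The last of these holds a.e.\ by (c) and \eqref{eq:min}.
\end{proof}

\end{document}
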